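# An exact realization theorem for Laplacian support vector machine

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised learning; Support vector machine; Safe screening; Graph Laplacian; Fock space

## Abstract

Safe screening for the Laplacian support vector machine (LapSVM) works with the Hessian $Q$ of the dual problem, and uses nothing about the graph Laplacian except positive semidefiniteness. Does a nearest-neighbor graph leave further structure in $Q$ that a sharper rule could exploit? For the Gaussian kernel we show that it does not. Fix any distinct labeled samples in dimension at least three and any finite grid of the two regularization parameters. Positive semidefiniteness confines the inverse Hessians on the grid to a translate of an explicit convex cone. Every point of its relative interior is produced exactly by a nearest-neighbor graph with finitely many unlabeled samples. The same holds in the plane after scaling the Laplacian. This yields the smallest feasible set for screening from the previous Hessian. It also shows that, for small ambient regularization, any sequence of nonempty support vector sets can occur. The theorem fails for Matérn kernels.

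## 1. Introduction

The Laplacian support vector machine (LapSVM) of Belkin et al. (2006) is a standard convex model for semi-supervised learning. It adds to the SVM objective a penalty computed from a neighborhood graph on labeled and unlabeled samples. Sindhwani et al. (2005) showed that this amounts to an ordinary SVM with a data-dependent kernel. The unlabeled samples therefore enter the dual problem only through its Hessian $Q$.

LapSVM has two regularization parameters, and tuning them is expensive. One remedy is a faster solver (Melacci and Belkin, 2011). Another is safe screening, which fixes some dual variables before the problem is solved (Ogawa et al., 2013; Wang et al., 2014; Nguyen et al., 2026). Yang and Xu (2018) gave such a rule for LapSVM. It compares the Hessians at two consecutive parameter pairs, and its derivation would be unchanged if the Laplacian were any positive semidefinite matrix.

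This seems to discard information, since Laplacians are very special matrices. If the kernel norm is dropped from the objective, eliminating the unlabeled vertices of a combinatorial Laplacian gives another Laplacian (Dörfler and Bullo, 2013). Its off-diagonal entries are nonpositive and it obeys a maximum principle. One might expect some such restriction to persist in LapSVM. We therefore ask: **given the labeled samples, which dual problems can unlabeled samples produce?**

We know of no earlier answer. Poisoning attacks on semi-supervised learning (Liu et al., 2019; Carlini, 2021) construct harmful data but do not describe the reachable problems. Gärtner et al. (2012) obtain complicated SVM paths by designing the labeled samples, whereas ours are given. The closest results in spirit come from homogenization. Camar-Eddine and Seppecher (2002) proved that, in dimension at least three, limits of diffusion energies are exactly the Dirichlet forms, so the maximum principle survives. They later showed that no such restriction survives for vector-valued elasticity (Camar-Eddine and Seppecher, 2003). We find that the Gaussian kernel removes the restriction already for scalar functions.

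This paper makes three contributions.

(i) The Hessians that can occur on a parameter grid are determined, up to the boundary of an explicit cone. They are attained exactly by nearest-neighbor graphs (Theorem 6).

(ii) The smallest feasible set for screening from the previous Hessian is found (Theorem 8). Arbitrary sequences of support vector sets are shown to occur (Corollary 9).

(iii) The role of the assumptions is examined. The result fails for Matérn kernels. For unlabeled samples confined to a ball, the answer depends on the number of labels relative to the dimension (Propositions 10 and 11).

Section 2 recalls LapSVM and fixes notation. Section 3 proves the realization theorem and its consequences. Section 4 treats bounded regions and other kernels, and Section 5 concludes.

## 2. Related works

Let $x_1,\dots,x_l\in\mathbb R^d$, $d\ge2$, be distinct samples with labels $y_i=\pm1$, and let $x_{l+1},\dots,x_{l+u}$ be unlabeled. The kernel is $K(x,\tilde x)=\exp(-|x-\tilde x|^2/2)$; other bandwidths follow by rescaling. Its reproducing kernel Hilbert space is $\mathcal H=\mathcal H_d$, and $K_x=K(x,\cdot)$. With $\mathbf f=(f(x_i))_{i\le l+u}$ and $\gamma=(\gamma_1,\gamma_2)>0$, LapSVM minimizes

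$$\gamma_1\|f\|^2+\gamma_2\,\mathbf f^TL\mathbf f+\sum_{i\le l}\max\{0,1-y_if(x_i)\}.$$

As in Yang and Xu (2018), the dual problem is

$$\min_{\beta\in[0,1]^l}\ \tfrac12\beta^TQ\beta-e^T\beta,\qquad Q=Q(\gamma)=YJK(2\gamma_1I+2\gamma_2LK)^{-1}J^TY. \tag{1}$$

Here $K$ is the kernel matrix, $J=[I\ 0]$, $Y=\operatorname{diag}(y_i)$, and $e$ is the vector of ones. A vector $\beta\in[0,1]^l$ solves (1) if and only if it satisfies, together with the margins $m=Q\beta$,

$$m_i>1\Rightarrow\beta_i=0,\qquad m_i<1\Rightarrow\beta_i=1. \tag{2}$$

We call any $(\beta,m)\in[0,1]^l\times\mathbb R^l$ satisfying (2) a *KKT pair*. The indices with $m_i>1$, $m_i=1$ and $m_i<1$ form the sets $\mathcal R$, $\mathcal E$ and $\mathcal L$.

Given the Hessian $Q^{(0)}$ and solution $\beta^{(0)}$ at earlier parameters, the argument of Yang and Xu (2018) gives

$$\Big|m_i-\tfrac12\big((Q^{(0)}+Q)\beta^{(0)}\big)_i\Big|\le\tfrac12\sqrt{Q_{ii}}\,\big|Q^{-1/2}(Q^{(0)}-Q)\beta^{(0)}\big|,$$

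and (2) then fixes some variables. (Their statement prints $Q_{ii}$ where their proof yields $\sqrt{Q_{ii}}$. Nothing below depends on this.)

**Graphs.** Fix $\kappa\ge1$. The graph is the $\kappa$-nearest-neighbor graph of all samples, with unit weights or with heat weights of a fixed width. The matrix $L$ is its combinatorial or normalized Laplacian, or a fixed positive integer power of either. The realization results hold for each of these choices.

Let $X\subseteq\mathbb R^d$ be open. A family of Hessians is *realized in $X$* if it arises from finitely many unlabeled samples which all lie in $X$, except for $\kappa$ companions next to each labeled sample. **When $d=2$, we also allow $L$ to be multiplied by a positive constant**, which changes the unit of $\gamma_2$. Coordinates are written $x=(t_1,\dots,t_d)=(t_1,x')$, and $X_\rho=\{t_1>\rho\}$.

**The Gaussian space.** We use the following standard facts (Steinwart et al., 2006; Zhu, 2012). The space $\mathcal H_1$ consists of the functions $f(t)=e^{-t^2/2}F(t)$ where $F$ is real on $\mathbb R$ and belongs to the Fock space

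$$\mathcal F=\Big\{F\text{ entire}:\ \|F\|^2=\tfrac1\pi\int_{\mathbb C}|F(z)|^2e^{-|z|^2}dA(z)<\infty\Big\}.$$

Moreover $\|f\|=\|F\|$, $|F(z)|\le\|F\|e^{|z|^2/2}$, and polynomials are dense in $\mathcal F$.

The space $\mathcal H_d$ is the $d$-th tensor power of $\mathcal H_1$. Hence fixing some coordinates of $f$, possibly after differentiating in them, gives an element of the space of the remaining coordinates. Every $f\in\mathcal H$ vanishes at infinity, and its derivatives of any fixed order are uniformly $O(\|f\|)$.

## 3. An exact realization theorem for Laplacian support vector machine

We first find the conditions forced by positive semidefiniteness. We then construct subspaces of $\mathcal H$ that a graph can isolate, and use them to prove sufficiency.

### 3.1. Motivations

Let $Bf=(y_if(x_i))_{i\le l}$ and $G=BB^*=(y_iy_jK(x_i,x_j))_{i,j\le l}\succ0$. For a closed subspace $V\subseteq\mathcal H$ and a bounded nonnegative quadratic form $\Omega$, define the symmetric matrix $Q[V,\Omega]$ by

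$$\beta^TQ[V,\Omega]\beta=\max_{f\in V}\big\{2\beta^TBf-2\gamma_1\|f\|^2-2\gamma_2\Omega(f)\big\}. \tag{3}$$

If $BV=\mathbb R^l$, this is equivalent to

$$m^TQ[V,\Omega]^{-1}m=\min_{f\in V,\ Bf=m}\big\{2\gamma_1\|f\|^2+2\gamma_2\Omega(f)\big\}. \tag{4}$$

The Hessian in (1) is the case $V=\mathcal H$, $\Omega(f)=\mathbf f^TL\mathbf f$. We measure the effect of the graph by

$$\Delta(\gamma)=Q(\gamma)^{-1}-2\gamma_1G^{-1},$$

and for $\omega\ge0$ we put $h_\omega(\gamma)=2/(1/\gamma_2+\omega/\gamma_1)$. The next lemma is a standard Schur complement calculation (cf. Anderson and Trapp, 1975).

**Lemma 1.** *For every positive semidefinite $L$ there are finitely many $\omega_r\ge0$ and $c_r\in\mathbb R^l$ such that $\Delta(\gamma)=\sum_rh_{\omega_r}(\gamma)c_rc_r^T$ for all $\gamma$.*

**Proof.** If $Bf=m$, then $f=f_m+g$ with $f_m=B^*G^{-1}m$ and $g\in\ker B$, and $\|f\|^2=m^TG^{-1}m+\|g\|^2$. Let $Af=L^{1/2}\mathbf f$, and let $A_0$ be the restriction of $A$ to $\ker B$. By (4),

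$$m^T\Delta m=\min_{g\in\ker B}\big\{2\gamma_1\|g\|^2+2\gamma_2|Af_m+A_0g|^2\big\}=2(Af_m)^T\Big(\frac I{\gamma_2}+\frac{A_0A_0^*}{\gamma_1}\Big)^{-1}Af_m. \tag{5}$$

Diagonalizing $A_0A_0^*$ gives the claim. ∎

Fix a grid $\gamma^{(0)},\dots,\gamma^{(T)}$. Let $\mathcal C$ be the convex cone of all finite sums of the *generators*

$$\big(h_\omega(\gamma^{(k)})\,cc^T\big)_{k=0}^T,\qquad \omega\ge0,\ c\in\mathbb R^l.$$

By Lemma 1, the tuple $(\Delta(\gamma^{(k)}))_k$ lies in $\mathcal C$. The cone involves neither a graph nor the positions of the labeled samples.

For the converse, note that a tiny collinear cluster of samples penalizes one directional derivative. Many such clusters can force derivatives to vanish. This suggests the following definition.

A subspace $V\subseteq\mathcal H$ is *rigid on $X$* if it contains every $f\in\mathcal H$ such that

$$\nabla f(x)\in\{\nabla g(x):g\in V\}\quad\text{for all }x\in X. \tag{6}$$

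The difficulty is that we need $\dim V$ much larger than $d$, and (6) says nothing at points where the gradients of $V$ span $\mathbb R^d$.

### 3.2. Rigid subspace construction

Fix $n\ge2$, and put

$$\delta=\frac1{4n-3},\qquad \lambda_p=\sqrt{\frac{\pi p}{n\delta}}\quad(p=1,2,\dots).$$

This choice gives

$$(2n-2)\delta<\tfrac12<(2n-1)\delta. \tag{7}$$

The first tool is a form of Carlson's uniqueness theorem.

**Lemma 2.** *Let $F$ be entire with $|F(z)|\le Ce^{\tau|z|^2}$. Suppose that, for all large $p$, $F$ vanishes at $\lambda_p$ to order at least $\nu_p$, where $\nu_p$ has period $n$. If $(\nu_1+\dots+\nu_n)\delta>\tau$, then $F=0$.*

**Proof.** Suppose $F\ne0$. The function $F(\sqrt{1+w})$ is holomorphic and $O(e^{\tau|w|})$ on $\operatorname{Re}w\ge0$. By Carleman's formula (Boas, 1954, Chapter 1), its real zeros $w_i$, counted with multiplicity, satisfy

$$\sum_{1<w_i<r}\Big(\frac1{w_i}-\frac{w_i}{r^2}\Big)\le\frac\tau\pi\log r+O(1).$$

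The zeros $\lambda_p^2-1$ alone contribute $(\nu_1+\dots+\nu_n)\frac\delta\pi\log r+O(1)$, a contradiction. ∎

Call a nonzero $\theta=e^{-t^2/2}\Theta\in\mathcal H_1$ *maximal* if all complex zeros of $\Theta$ are simple, and every $F\in\mathcal F$ vanishing at them is a constant multiple of $\Theta$. Zhu (2011) showed that such functions exist. A perturbation of his example and argument shows that they are dense.

**Lemma 3.** *Maximal functions are dense in $\mathcal H_1$.*

**Proof.** Let $\sigma$ be the Weierstrass sigma function of the lattice $\sqrt\pi(\mathbb Z+i\mathbb Z)$. It is real on $\mathbb R$, its zeros are the lattice points, and $|\sigma(z)|e^{-|z|^2/2}$ is doubly periodic (Zhu, 2011, Lemma 1). Put $S(z)=\sigma(z)/(z(z-\sqrt\pi))$. By periodicity, for a polynomial $\psi$ we have $\psi S\in\mathcal F$ if and only if $\psi$ is constant.

Let $P$ be a real polynomial with no zero on the lattice. Such polynomials are dense among the real elements of $\mathcal F$. Put $\Theta=P+\epsilon S$. A multiple zero of $\Theta$ makes $-\epsilon$ a critical value of $P/S$. There are only countably many critical values, so all zeros are simple for some arbitrarily small $\epsilon>0$.

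If $F\in\mathcal F$ vanishes at these zeros, then $\psi=F/\Theta$ is entire. On the boundaries of large centered squares of side $(2N+1)\sqrt\pi$, periodicity gives $|\Theta(z)|\ge c|z|^{-2}e^{|z|^2/2}$. Thus $\psi=O(|z|^2)$ there, and $\psi$ is a polynomial. Since $\epsilon\psi S=F-\psi P\in\mathcal F$, it is constant. ∎

**Theorem 4.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^d$, $\rho\in\mathbb R$ and $0<\epsilon<1$. Let $a_{rj},b_{rj}$ be real numbers for $r\le R$, $j\le n$. There are $g_1,\dots,g_n\in\mathcal H$, points $q_1,\dots,q_R\in X_\rho$ and $\eta>0$ such that*

(a) *$\|g_j-K_{\xi_j}\|<\epsilon$;*

(b) *$\partial_1g_j(q_r)=\eta a_{rj}$ and $\partial_2g_j(q_r)=\eta b_{rj}$;*

(c) *$V=\operatorname{span}(g_1,\dots,g_n)$ is rigid on $X_\rho$.*

**Proof.** The functions are built so that, on each distant hyperplane $t_1=\lambda_p$, only one of them has a nonzero gradient.

*Step 1: multipliers.* Put

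$$D_N(w)=\prod_{p>N,\ n\nmid p}\Big(1-\frac{w^2}{p^2}\Big),\qquad s_j(z)=D_N\Big(\frac{n\delta z^2}\pi-j\Big).$$

The full product is the Dirichlet kernel

$$D_0(w)=\frac{\sin\pi w}{n\sin(\pi w/n)}=\frac1n\sum_{q=0}^{n-1}e^{i\pi w(n-1-2q)/n}.$$

Hence $|D_N(w)|\le D_0(i|w|)\le e^{\pi(n-1)|w|/n}$, and

$$|s_j(z)|\le Ce^{(n-1)\delta|z|^2} \tag{8}$$

with $C$ independent of $N$. Also $s_j\to1$ pointwise as $N\to\infty$. By (7) and dominated convergence, $Ps_j^2\to P$ in $\mathcal F$ for every polynomial $P$.

*Step 2: the functions.* We take

$$g_j(x)=\varphi_j(t_1)\theta_j(x'),\qquad \varphi_j(t)=e^{-t^2/2}P_j(t)s_j(t)^2,\qquad \theta_j(x')=\prod_{i=2}^d\theta_{ji}(t_i).$$

Each $K_{\xi_j}$ is a product of $d$ functions of one variable. By Lemma 3, choose maximal functions $\theta_{ji}$ close to its last $d-1$ factors. Finite-dimensional subspaces of $\mathcal H_1$ are nowhere dense, so we can make $\theta_{12},\dots,\theta_{n2}$ linearly independent. Then $\theta_1,\dots,\theta_n$ are independent. By analyticity there is a point $x'_0$ where all $\theta_j$ and all $\partial\theta_j/\partial t_2$ are nonzero.

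Choose real polynomials $P_j^0$ with $e^{-t^2/2}P_j^0$ close to the first factor of $K_{\xi_j}$. Choose distinct positive $\mu_r>\rho$, different from all $\lambda_p$, so large that $P_j^1=P_j^0\prod_r(1-z/\mu_r)^2$ is close to $P_j^0$. Then fix $N$ so large that $P_j^1s_j^2$ is close to $P_j^1$. Put $q_r=(\mu_r,x'_0)$.

Since $s_j(\mu_r)\ne0$, Hermite interpolation gives real polynomials $Z_j$ such that $e^{-t_1^2/2}Z_js_j^2\theta_j$ has partial derivatives $a_{rj},b_{rj}$ in the first two coordinates at $q_r$. Set $P_j=P_j^1+\eta Z_j$ with $\eta>0$ small. Then (a) and (b) hold, and (a) implies $P_j\ne0$.

*Step 3: one hyperplane.* Let $f$ satisfy (6) on $X_\rho$. Let $p$ be large, with $p\equiv j\pmod n$. For $j'\ne j$, the function $\varphi_{j'}$ has a double zero at $\lambda_p$, so $\nabla g_{j'}=0$ on $t_1=\lambda_p$.

On the other hand, $D_0(p-j)=\pm1$, and $D_0'(p-j)=0$ because $|D_0|\le1$ on $\mathbb R$. Since $D_0/D_N$ is a polynomial, we get $s_j(\lambda_p)\ne0$ and $s_j'(\lambda_p)/s_j(\lambda_p)=O(1/\lambda_p)$. Consequently

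$$\varphi_j(\lambda_p)\ne0,\qquad \varphi_j'(\lambda_p)/\varphi_j(\lambda_p)=-\lambda_p+O(1/\lambda_p)\ne0.$$

By (6), $\nabla f$ is a multiple of $\nabla g_j$ at each point of the hyperplane. Take the $2\times2$ minors and cancel common factors. For $i\ge2$ this gives

$$\varphi_j(\lambda_p)\,\theta_{ji}'(t_i)\,\partial_1f(\lambda_p,x')=\varphi_j'(\lambda_p)\,\theta_{ji}(t_i)\,\partial_if(\lambda_p,x'). \tag{9}$$

Both sides are entire in $t_i$. The zeros of $\theta_{ji}$ are simple, so $\partial_1f(\lambda_p,\cdot)$ vanishes at them. By maximality it is a multiple of $\theta_{ji}$ as a function of $t_i$. This holds for every $i\ge2$, so $\partial_1f(\lambda_p,\cdot)=c_p\varphi_j'(\lambda_p)\theta_j$ for a constant $c_p$.

Now (9) shows that $f(\lambda_p,\cdot)-c_p\varphi_j(\lambda_p)\theta_j$ has zero gradient. It vanishes at infinity, and therefore

$$f(\lambda_p,\cdot)=c_p\varphi_j(\lambda_p)\theta_j,\qquad \partial_1f(\lambda_p,\cdot)=c_p\varphi_j'(\lambda_p)\theta_j. \tag{10}$$

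*Step 4: all hyperplanes together.* Let $\chi\in\mathcal H_{d-1}$ be orthogonal to all $\theta_j$. The function $t\mapsto\langle f(t,\cdot),\chi\rangle$ lies in $\mathcal H_1$, and by (10) it has a double zero at every large $\lambda_p$. Since $2n\delta>1/2$, it vanishes by Lemma 2. Hence

$$f(x)=\sum_je^{-t_1^2/2}F_j(t_1)\theta_j(x'),\qquad F_j\in\mathcal F.$$

Fix $j$, and put $U=P_js_j^2$ and

$$W=\frac{F_j'U-F_jU'}{s_j}=F_j'P_js_j-F_j(P_j's_j+2P_js_j').$$

By (8) and Cauchy's estimates, $W=O(e^{\tau|z|^2})$ for every $\tau>\frac12+(n-1)\delta$. We count its zeros at $\lambda_p$ for large $p$, using (10) and the independence of $\theta_1,\dots,\theta_n$.

- If $p\equiv j$, then $(F_j,F_j')=c_p(U,U')$ at $\lambda_p$, so $W(\lambda_p)=0$.
- If $p\not\equiv j$, then $F_j$ has a double zero and $s_j$ a simple zero at $\lambda_p$. Thus $\Phi=F_j/s_j^2$ is holomorphic there, and $W=s_j^3(\Phi'P_j-\Phi P_j')$ has a zero of order at least three.

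This gives $3n-2$ zeros per period. By (7), $(3n-2)\delta>\frac12+(n-1)\delta$, so $W=0$ by Lemma 2. Therefore $F_j$ is a constant multiple of $U$, and $f\in V$. ∎

### 3.3. The realization theorem

The next lemma turns a rigid subspace into a graph.

**Lemma 5.** *Let $V$ be finite-dimensional and rigid on the open set $X$. Let*

$$\Omega_w(f)=\sum_{r\le R}\big(\partial_{v_r(w)}f(q_r)\big)^2,$$

*where $q_r\in X$ and the nonzero vectors $v_r(w)$ depend continuously on $w$ in a compact cube. For every $\epsilon_0>0$ there are Hessians $Q_w(\gamma^{(k)})$, realized in $X$ and continuous in $w$, that differ from $Q[V,\Omega_w](\gamma^{(k)})$ by less than $\epsilon_0$ for all $w$ and $k$.*

**Proof.** Consider the functionals $f\mapsto\partial_vf(x)$, with $x\in X$ and $v\ne0$, that vanish on $V$. By rigidity their common kernel is $V$. By separability the same is true of a countable subfamily $\ell_1,\ell_2,\dots$. Put

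$$\Omega_{N,w}=\Omega_w+N\sum_{i\le N}\ell_i^2.$$

The maximum (3) for $Q[\mathcal H,\Omega_{N,w}]$ decreases with $N$ and is at least the maximum for $Q[V,\Omega_w]$. Comparison with $f=0$ shows that the maximizers $f_N$ are bounded and that $\ell_i(f_N)\to0$ for each $i$. Their weak limit points therefore lie in $V$. By weak upper semicontinuity, the first maximum converges to the second. Dini's theorem and polarization give $Q[\mathcal H,\Omega_{N,w}]\to Q[V,\Omega_w]$ uniformly in $w$.

Fix a large $N$. The matrix $Q[\mathcal H,\Omega]$ is Lipschitz in the operator norm of $\Omega$, so it remains to approximate $\Omega_{N,w}$ in that norm. This form is a finite sum of terms $(\partial_vf(x))^2$ with $v$ bounded. After a small perturbation, their base points are distinct and differ from the labeled samples.

Consider a cluster $x+j\epsilon v$, $j=0,\dots,\kappa$, whose distance from all other samples exceeds its diameter. If all samples lie in such clusters, the graph is a disjoint union of cliques with weights $1+O(\epsilon^2)$. Each block of $L$ equals $c\Pi+O(\epsilon^2)$, where $c>0$ is fixed and $\Pi$ is the projection onto $e^\perp$. The block has a null vector $e+O(\epsilon^2)$. Subtract $f(x)$ times this vector from the values of $f$ and apply Taylor's formula. The cluster then contributes

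$$c_0\epsilon^2(\partial_vf(x))^2+O(\epsilon^3)\|f\|^2$$

to $\mathbf f^TL\mathbf f$, with a fixed $c_0>0$. Rescaling $v$ removes $c_0$.

Put each labeled sample in a cluster with step $\epsilon^2$. These clusters contribute $O(\epsilon^4)\|f\|^2$.

If $d=2$, use one cluster for each term and multiply $L$ by $\epsilon^{-2}$. If $d\ge3$, take $\epsilon^{-2}$ to be an integer and use that many copies of each cluster. Place their base points on a lattice of spacing $C\epsilon$, with $C$ large enough to separate them for all $w$. The copies fit within distance $O(\epsilon^{1-2/d})$ of $x$.

In both cases the graph penalty converges to $\Omega_{N,w}$ in operator norm as $\epsilon\to0$, uniformly in $w$. For fixed small $\epsilon$, the edges do not depend on $w$, and the samples and weights are continuous in $w$. ∎

**Theorem 6 (Realization).** *Fix any distinct labeled samples, any finite grid and any $\rho$. For every tuple $(\Delta_k)_k$ in the relative interior of $\mathcal C$, the Hessians*

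$$Q(\gamma^{(k)})=\big(2\gamma_1^{(k)}G^{-1}+\Delta_k\big)^{-1},\qquad k=0,\dots,T,$$

*are realized in $X_\rho$ by a single set of unlabeled samples.*

**Proof.** Choose a basis $\mathbf C_1,\dots,\mathbf C_M$ of $\operatorname{span}\mathcal C$ consisting of generators. Scale it down until the given tuple minus $\sum_{r\le M}\mathbf C_r$ lies in $\mathcal C$. The tuple is then a sum $\sum_{r\le R}\mathbf C_r$ of nonzero generators, with parameters $(\omega_r,c_r)$. Let $w$ range over $[\frac12,\frac32]^M$, and set $w_r=1$ for $r>M$.

Take $n=l+R$ distinct points $\xi_j$ including the labeled samples, and let $V_0=\operatorname{span}(K_{\xi_j})$. Let $\zeta_1,\dots,\zeta_R$ be an orthonormal basis of $V_0\cap\ker B$. Define

$$a_r(f)=c_r^TBf,\qquad b_r(f)=\sqrt{\omega_r}\,\langle f,\zeta_r\rangle,\qquad \Omega^0_w=\sum_r\big(\sqrt{w_r}\,a_r+b_r\big)^2.$$

The minimization (4) separates over the coordinates $\langle f,\zeta_r\rangle$ and gives

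$$Q[V_0,\Omega_w^0]^{-1}=2\gamma_1G^{-1}+\sum_rw_rh_{\omega_r}(\gamma)c_rc_r^T. \tag{11}$$

Apply Theorem 4 with $a_{rj}=a_r(K_{\xi_j})$ and $b_{rj}=b_r(K_{\xi_j})$, and put $v_r(w)=\eta^{-1}(\sqrt{w_r},1,0,\dots,0)$. By (b), the matrix of $\Omega_w$ in the basis $(g_j)$ equals the matrix $A_w$ of $\Omega_w^0$ in the basis $(K_{\xi_j})$. In either basis, (3) reads

$$Q=\mathsf B(2\gamma_1\mathsf G+2\gamma_2A_w)^{-1}\mathsf B^T,$$

where $\mathsf G$ is the Gram matrix and $\mathsf B$ is the matrix of $B$. By (a), $Q[V,\Omega_w]$ can therefore be made uniformly close to $Q[V_0,\Omega_w^0]$. By (c) and Lemma 5, so can a continuous family $Q_w$ of realized Hessians.

By Lemma 1, the tuple $(\Delta(\gamma^{(k)}))_k$ of $Q_w$ lies in $\operatorname{span}\mathcal C$. Write it as

$$\sum_{r\le M}\Psi_r(w)\mathbf C_r+\sum_{r>M}\mathbf C_r.$$

The map $\Psi$ is continuous. By (11), we can arrange that $|\Psi(w)-w|_\infty\le\frac12$ throughout the cube. Then $w\mapsto e+w-\Psi(w)$ maps the cube into itself, and Brouwer's theorem gives a point with $\Psi(w)=e$. Its samples realize the given tuple. ∎

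### 3.4. Consequences for safe screening

Consider a step from $\gamma^{(0)}$ to $\gamma$. Let $a$ and $b$ be the smaller and the larger of $\gamma_1/\gamma_1^{(0)}$ and $\gamma_2/\gamma_2^{(0)}$. If $a=b$, then $Q=Q^{(0)}/a$, so we assume $a<b$. Write $\Delta_0=\Delta(\gamma^{(0)})$ and $\Delta=\Delta(\gamma)$.

**Corollary 7.** *Every LapSVM satisfies*

$$0\prec Q\preceq\frac{G}{2\gamma_1},\qquad a\Delta_0\preceq\Delta\preceq b\Delta_0.$$

*Conversely, every symmetric $Q$ with $0\prec Q\prec G/(2\gamma_1)$ is realized in $X_\rho$. So is every pair of Hessians with $a\Delta_0\prec\Delta\prec b\Delta_0$.*

**Proof.** For one grid point, $\mathcal C$ is the positive semidefinite cone. For two, the ratio $h_\omega(\gamma)/h_\omega(\gamma^{(0)})$ lies in $[a,b]$ and takes every value in $(a,b)$. Lemma 1 gives necessity.

Under the strict inequalities $\Delta_0\succ0$. Simultaneous diagonalization gives $\Delta_0=\sum c_rc_r^T$ and $\Delta=\sum\tau_rc_rc_r^T$ with $\tau_r\in(a,b)$. These pairs thus form an open subset of $\mathcal C$, and Theorem 6 applies. ∎

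So a rule that reads only the labeled samples and the two Hessians must be safe for all these pairs, even if it is meant only for nearest-neighbor graphs.

Forming the new Hessian by (1) requires an inverse of order $l+u$. The next theorem determines how much can be screened from the previous Hessian alone.

**Theorem 8 (Exact feasible set).** *Fix the labeled samples and $Q^{(0)}$, with $\Delta_0\succ0$. Put $H_c=2\gamma_1G^{-1}+c\Delta_0$ and*

$$\Gamma=\big\{\text{KKT pairs }(\beta,m):\ (\beta-H_am)^T\Delta_0^{-1}(\beta-H_bm)\le0\big\}.$$

*Consider all nearest-neighbor instances with Hessian $Q^{(0)}$ at $\gamma^{(0)}$. The closure of the set of their solutions $(\beta^*,Q\beta^*)$ at $\gamma$ is exactly $\Gamma$.*

*Hence a rule that sees only the labeled samples, the parameters and $Q^{(0)}$ can safely fix $\beta_i^*$ to $0$ or $1$ if and only if $\beta_i$ has that value throughout $\Gamma$.*

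**Proof.** Put $c=(a+b)/2$. By Corollary 7,

$$Q^{-1}=H_c+\tfrac{b-a}2\Delta_0^{1/2}Z\Delta_0^{1/2}$$

with $Z$ symmetric and $\|Z\|\le1$, and every $Z$ with $\|Z\|<1$ occurs. As $Z$ ranges over symmetric contractions, $Zv$ ranges over the ball of radius $|v|$; scaled reflections already give the whole ball. Thus $\beta=Q^{-1}m$ for some such $Z$ if and only if

$$\big|\Delta_0^{-1/2}(\beta-H_cm)\big|\le\tfrac{b-a}2\big|\Delta_0^{1/2}m\big|.$$

Squaring gives the inequality that defines the closed set $\Gamma$. Finally, the solution of (1) is continuous in $Q\succ0$, so each point of $\Gamma$ is a limit of solutions with $\|Z\|<1$. ∎

The sequential version shows that a long history of inactivity does not protect a sample from becoming a support vector.

**Corollary 9 (Arbitrary sequences).** *Fix the labeled samples, $\gamma_1$, distinct values $\gamma_2^{(0)},\dots,\gamma_2^{(T)}$, and $s>2\gamma_1e^TG^{-1}e$. Let $(\mathcal R_k,\mathcal E_k,\mathcal L_k)$ be any partitions of $\{1,\dots,l\}$ with*

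$$|\mathcal L_k|<s<|\mathcal L_k|+|\mathcal E_k|.$$

*Some nearest-neighbor instance has exactly these index sets at $(\gamma_1,\gamma_2^{(k)})$ for every $k$, with $0<\beta_i^*<1$ on $\mathcal E_k$. In particular, if $2\gamma_1e^TG^{-1}e<1$, every sequence of nonempty support vector sets occurs.*

**Proof.** Let $\Pi=I-ee^T/l$ and $s'=s-2\gamma_1e^TG^{-1}e>0$. Choose $\bar\beta_k$ with sum $s$, equal to $0$ on $\mathcal R_k$, equal to $1$ on $\mathcal L_k$, and strictly between on $\mathcal E_k$. Let $\bar z_k$ equal $1,0,-1$ on $\mathcal R_k,\mathcal E_k,\mathcal L_k$, respectively.

The matrix $(h_r(\gamma^{(k)}))_{r,k=0}^T$ is a multiple of a Cauchy matrix, so it is invertible. Hence there are vectors $c_r$ with

$$\bar\beta_k-\Pi\bar z_k-2\gamma_1G^{-1}e-\frac{s'}le=\sum_{r=0}^Th_r(\gamma^{(k)})c_r.$$

The left sides are orthogonal to $e$, so every $c_r$ is too. Put

$$A_k=2\gamma_1G^{-1}+\frac{s'}{l^2}ee^T+\sum_rh_r(\gamma^{(k)})\frac{(c_r+\epsilon e)(c_r+\epsilon e)^T}{\epsilon l},\qquad Q_k^{-1}=A_k+N\Pi.$$

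The corresponding tuple lies in the closure of $\mathcal C$. Indeed, $\omega h_\omega\to2\gamma_1$ as $\omega\to\infty$, so that closure contains all constant positive semidefinite tuples.

For $m=e+z/N$,

$$\beta:=Q_k^{-1}m=\bar\beta_k+\Pi(z-\bar z_k)+O(\epsilon)+A_kz/N.$$

Impose $z=0$ on $\mathcal E_k$ and $\beta=\bar\beta_k$ off $\mathcal E_k$. The set $\mathcal E_k$ is nonempty, and proper principal submatrices of $\Pi$ are invertible. For small $\epsilon$ and then large $N$, this linear system therefore has a unique solution, with $z$ near $\bar z_k$ and $\beta$ near $\bar\beta_k$.

The result is a KKT pair with the required index sets and strict inequalities. These persist under small changes of $Q_k$. The relative interior of $\mathcal C$ is dense in its closure, so Theorem 6 applies. For the last claim, take $s<1$ and $\mathcal L_k=\emptyset$. ∎

## 4. Bounded regions and other kernels

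Theorem 6 uses the Gaussian kernel and an unbounded region. We now examine both assumptions at a single parameter pair $\gamma$.

### 4.1. Unlabeled samples in a ball

**Proposition 10.** *Let $X$ be any open ball.*

(a) *If $l<d$, every $Q$ with $0\prec Q\prec G/(2\gamma_1)$ is realized in $X$.*

(b) *Suppose $l\ge d+2$ and $x_1,\dots,x_{d+1}$ are affinely independent. Then a nonempty open set of such $Q$ is missed by all combinatorial Laplacians with all samples in $X$, whatever their nonnegative weights.*

**Proof.** (a) Polynomial multiples of $e^{-3|x|^2/4}$ are dense in $\mathcal H$. Indeed, $\|f\|$ is a constant times the $L^2$ norm of $\hat f(\xi)e^{|\xi|^2/4}$. This map sends them to polynomial multiples of $e^{-|\xi|^2/12}$, and Hermite functions are complete.

We may therefore approximate $K_{x_j}$, $j\le l$, by

$$g_j=P_j(x)(1-t_j/\rho)e^{-3|x|^2/4},$$

with $\rho$ large and $P_j\ne0$ at $x_*=(\rho,\dots,\rho)$. The map $\mathbf g=(g_1,\dots,g_l)$ has rank $l$ at $x_*$. It vanishes on the affine subspace $t_1=\dots=t_l=\rho$, which is unbounded because $l<d$.

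We claim that $V=\operatorname{span}(g_j)$ is rigid on $X$. If $f$ satisfies (6), then $df\wedge dg_1\wedge\dots\wedge dg_l$ vanishes on $X$, and hence everywhere. By the analytic rank theorem, $f=\Phi(\mathbf g)$ near $x_*$, with $\Phi$ analytic on a ball of some radius $\eta$ about $0$.

This identity extends to the component of $\{|\mathbf g|<\eta\}$ containing $x_*$. That component contains the affine subspace above, and hence the exterior of a large ball. Letting $|x|\to\infty$ gives $\Phi(0)=0$, and so

$$f-\nabla\Phi(0)^T\mathbf g=O(|\mathbf g|^2)=O(e^{-5|x|^2/4}).$$

On a line parallel to the first axis, this difference corresponds to some $F\in\mathcal F$ with $F(t)=O(e^{-3t^2/4})$ on $\mathbb R$. Its indicator $h_F(\phi)=\limsup_{r\to\infty} r^{-2}\log|F(re^{i\phi})|$ satisfies $h_F(0)+h_F(\pi/2)\le-\frac34+\frac12<0$. For a nonzero entire function of growth $O(e^{C|z|^2})$, this sum is nonnegative (Levin, 1996, Lecture 8). Thus $F=0$, as in Hardy's uncertainty principle, and $f\in V$.

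By analyticity, $\mathbf g$ has rank $l$ at some $q\in X$. Every linear functional on $V$ is then a directional derivative at $q$. The proof of Theorem 6 now applies with $T=0$, all $\omega_r=0$, all $q_r=q$, and $V_0=\operatorname{span}(K_{x_1},\dots,K_{x_l})$.

(b) Choose $c\ne0$ orthogonal to $m_j=BK_{x_j}$ for $j\le d+1$. Suppose a sequence of graphs has $\Delta\to cc^T$. Then $m_j^T\Delta m_j\to0$. By (5), there are functions $f_j\to K_{x_j}$ in $\mathcal H$ whose graph penalties tend to zero.

The functions $\log(K_{x_j}/K_{x_1})$, $2\le j\le d+1$, are affine coordinates on $\mathbb R^d$. Hence the map $(K_{x_j})_{j\le d+1}$ satisfies a lower Lipschitz bound on $X$. Every $g\in\mathcal H$ satisfies $|g(x)-g(\tilde x)|\le\|g\|\,|x-\tilde x|$, so the maps $(f_j)_{j\le d+1}$ eventually satisfy a uniform lower Lipschitz bound too.

It follows that the edge weights satisfy $\sum_{i,i'}W_{ii'}|x_i-x_{i'}|^2\to0$. The graph penalty then tends to zero in operator norm, and $\Delta\to0$, a contradiction. So a neighborhood of $cc^T$ is missed, and it contains an open set of positive definite matrices. ∎

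### 4.2. Matérn kernels

The space of a Matérn kernel is a Sobolev space $H^s(\mathbb R^d)$ with $s>d/2$, in which $\|f^2\|\le C\|f\|^2$ (Strichartz, 1967). This inequality preserves a trace of the graph structure.

**Proposition 11.** *Let a strictly positive definite kernel satisfy $K(x,x)=1$ and $\|f^2\|\le C\|f\|^2$. Let $L$ be any combinatorial Laplacian, and put $\mathcal N(v)=(Yv)^TQ^{-1}(Yv)$. With $v^2$ denoting the entrywise square,*

$$\mathcal N(v^2)\le\frac{\max\{C^2,4\}}{2\gamma_1}\,\mathcal N(v)^2.$$

*For $l\ge2$, this excludes a nonempty open set of matrices with $0\prec Q\prec G/(2\gamma_1)$.*

**Proof.** Let $f$ attain (4) for $m=Yv$, so that $\|f\|^2\le\mathcal N(v)/(2\gamma_1)$. Since $|f|\le\|f\|$ pointwise, an edge-by-edge comparison gives $\Omega(f^2)\le4\|f\|^2\Omega(f)$. Using $f^2$ in (4) gives $\mathcal N(v^2)\le\max\{C^2,4\}\|f\|^2\mathcal N(v)$, and the inequality follows.

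Now take $v=(1,2,0,\dots,0)^T$, and choose $c$ orthogonal to $Yv$ but not to $Yv^2$. For $\Delta=I+\tau cc^T$, the value $\mathcal N(v)$ does not depend on $\tau$, while $\mathcal N(v^2)\to\infty$ as $\tau\to\infty$. ∎

## 5. Conclusion

For the Gaussian kernel, nearest-neighbor graphs produce every family of dual Hessians that positive semidefiniteness allows on a finite grid, apart from boundary cases. Knowing that the regularizer is a Laplacian therefore gives no further information to a screening rule that sees only the labeled samples and these Hessians. Theorem 8 gives the exact limit of screening from the previous Hessian. To go further, a rule must use more information, such as the graph itself or a bound on the region containing the data.

These are worst-case existence results. The unlabeled samples are designed rather than random, and the proof gives no bound on their number. We also make no claim about the cost of optimizing over $\Gamma$. Quantitative bounds, the case $d=1$, and the cases $l=d$ and $l=d+1$ of Proposition 10 remain open.
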